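# Separators in Continuous Petri Nets, One Transition at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blondin and Esparza showed that whenever a marking of a continuous Petri net cannot reach another one, a *locally closed bi-separator* certifies this fact. For a net with transition set $T$, their certificate has at most $2|T|+1$ clauses, each with at most $2|T|+1$ linear inequalities. On rational inputs, it can be computed in polynomial time, and the property of being such a certificate can be decided in NC.

We give a short proof of this theorem and lower both bounds to $|T|+1$. The construction deletes one transition at a time, justifying each deletion by a single inequality. Local closedness then follows by contraposition. The NC bound follows from Carathéodory's theorem in the plane. We assume no earlier result on Petri nets.

## 1. Introduction

Safety questions about concurrent systems often come down to showing that, in some Petri net, a marking $\mathbf m_{\rm src}$ cannot reach a marking $\mathbf m_{\rm tgt}$. The natural evidence is a *separator*: an inductive invariant that contains the first marking and excludes the second. For discrete nets, Leroux [Ler12] proved that a Presburger-definable separator exists whenever the target is unreachable; see [BLS26] for a recent construction.

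In a *continuous* Petri net, transitions fire by arbitrary positive real amounts. Fraca and Haddad [FH15] characterized reachability in this model and proved it P-complete. Blondin and Esparza [BE24] then introduced locally closed bi-separators and established the following, where the complexity claims concern rational inputs:

- **(a)** If $\mathbf m_{\rm tgt}$ is unreachable from $\mathbf m_{\rm src}$, then there is a locally closed bi-separator with at most $2|T|+1$ clauses of at most $2|T|+1$ inequalities each, and it can be computed in polynomial time.
- **(b)** Whether a given formula is a locally closed bi-separator can be decided in NC.

Theirs is the only proof we know of. For (a), it imports two results of [FH15], derives a version of Farkas' lemma with support constraints, and takes a solution of the marking equation with maximal support. It then verifies local closedness separately for four classes of transitions. For (b), it characterizes implications between inequalities by duality. This takes Haar's lemma, two more applications of Farkas' lemma for strict inequalities, and a separate test for enabledness.

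We prove (a), with $|T|+1$ in place of $2|T|+1$, and (b). Three observations shorten the argument.

First, a single notion, which we call a *barrier*, covers all the reasons for discarding a transition. If $\theta$ is a barrier for $t$, and $\psi$ is a certificate for the net without $t$, then

$$\theta(\mathbf m,\mathbf m')\ \lor\ \big(\neg\theta(\mathbf m',\mathbf m)\land\psi(\mathbf m,\mathbf m')\big)$$

expands to a certificate for the whole net. The verification is purely logical and does not depend on the kind of barrier.

Second, one barrier per round is enough, so maximal supports are unnecessary. A single linear program, given by Stiemke's lemma, replaces them.

Third, an implication between two inequalities involves only two linear forms. It is therefore a question about a cone in the plane, and needs no duality.

Several ingredients come from earlier work. The induction on the set of transitions is from [BE24], as is the idea of building the inequalities from monotone linear functions, siphons and traps. Steps 2 and 3 in the proof of Proposition 3.3 condense the reachability argument of [FH15], and we prove them in full. The nested shape of our formula recalls lexicographic ranking functions [ADFG10].

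Section 2 fixes notation, and Section 3 shows how to find barriers. Section 4 recalls local closedness. Sections 5 and 6 prove (a) and (b), respectively.

## 2. Preliminaries

*Numbers and vectors.* The set of nonnegative reals is $\mathbb R_+$. For $\mathbf x\in\mathbb R^P$ and $Q\subseteq P$, we abbreviate $\sum_{p\in Q}\mathbf x(p)$ to $\mathbf x(Q)$. Existence statements hold over the reals. In algorithmic statements, all input numbers are rationals written in binary.

*Petri nets.* A (continuous) Petri net $\mathcal N$ consists of a finite set $P$ of *places*, a finite set $T$ of *transitions*, and vectors $\Delta_t^-,\Delta_t^+\in\mathbb N^P$ for each $t\in T$. Put $\Delta_t:=\Delta_t^+-\Delta_t^-$. A place $p$ is an *input* of $t$ if $\Delta_t^-(p)>0$, and an *output* of $t$ if $\Delta_t^+(p)>0$. *Markings* are the elements of $\mathbb R_+^P$. There is a *step* $\mathbf m\xrightarrow{t}\mathbf m'$ if

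$$\mathbf m=\mathbf c+\alpha\Delta_t^-\quad\text{and}\quad\mathbf m'=\mathbf c+\alpha\Delta_t^+\qquad\text{for some marking }\mathbf c\text{ and some }\alpha>0. \tag{1}$$

We say that this step *fires $t$ by the amount $\alpha$*. We write $\mathbf m\to^*\mathbf m'$ if a finite, possibly empty, sequence of steps leads from $\mathbf m$ to $\mathbf m'$. Deleting the transition $t$ from $\mathcal N$ gives the net $\mathcal N-t$.

A set $Q\subseteq P$ is a *siphon* if every transition with an output in $Q$ has an input in $Q$. A set $R\subseteq P$ is a *trap* if every transition with an input in $R$ has an output in $R$. By (1), every step from $\mathbf m$ to $\mathbf m'$ then satisfies

$$\mathbf m'(Q)>0\implies\mathbf m(Q)>0,\qquad\qquad \mathbf m(R)>0\implies\mathbf m'(R)>0. \tag{2}$$

*Linear arithmetic.* We use four textbook facts [Sch86].

- *Farkas' lemma.* If $\mathbf w\in\mathbb R^d$ is not a nonnegative combination of $\mathbf v_1,\dots,\mathbf v_k\in\mathbb R^d$, then some $\mathbf y$ satisfies $\mathbf y\cdot\mathbf w<0$ and $\mathbf y\cdot\mathbf v_i\ge0$ for all $i$.
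- *Carathéodory's theorem in the plane.* A nonnegative combination of vectors of $\mathbb R^2$ is a nonnegative combination of at most two of them.
- *Linear programming.* In polynomial time, one can solve a rational system of linear equations and non-strict inequalities, or report that it has no solution.
- *Fourier–Motzkin elimination.* Solvability of a constant number of strict or non-strict linear inequalities, in a constant number of unknowns, can be decided with a constant number of arithmetic operations and comparisons.

Farkas' lemma enters only through the following form.

**Lemma 2.1** (Stiemke [Sti15]). *Let $\mathbf v_1,\dots,\mathbf v_k\in\mathbb R^d$. Suppose that no $\mathbf y$ satisfies $\mathbf y\cdot\sum_i\mathbf v_i=1$ and $\mathbf y\cdot\mathbf v_i\ge0$ for all $i$. Then $\sum_i x_i\mathbf v_i=\mathbf 0$ for some $x_1,\dots,x_k>0$.*

*Proof.* By Farkas' lemma, $-\sum_i\mathbf v_i=\sum_i z_i\mathbf v_i$ for some $z_i\ge0$. Take $x_i:=z_i+1$. ∎

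### 2.1. Bi-separators

From now on, $\mathbf m_{\rm src}$ and $\mathbf m_{\rm tgt}$ are two markings of $\mathcal N$. An *atom* is an inequality $f(\mathbf m,\mathbf m')\le0$ or $f(\mathbf m,\mathbf m')<0$ over pairs of markings, where $f$ is a linear form without constant term. Negating an atom, or swapping its two arguments, yields an atom. A *clause* is a conjunction of atoms.

For every step $\mathbf m\xrightarrow{t}\mathbf m'$ and every marking $\mathbf k$, we say that there is

- a *forward $t$-move* from $(\mathbf k,\mathbf m)$ to $(\mathbf k,\mathbf m')$, and
- a *backward $t$-move* from $(\mathbf m',\mathbf k)$ to $(\mathbf m,\mathbf k)$.

So there are $2|T|$ *types* of moves, two for each transition.

**Definition 2.2** ([BE24]). A formula over pairs of markings is *bi-invariant* if every move preserves its truth. It is a *bi-separator* if, in addition, it holds at $(\mathbf m_{\rm src},\mathbf m_{\rm src})$ and at $(\mathbf m_{\rm tgt},\mathbf m_{\rm tgt})$, and fails at $(\mathbf m_{\rm src},\mathbf m_{\rm tgt})$.

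A bi-separator proves unreachability, because a run from $\mathbf m_{\rm src}$ to $\mathbf m_{\rm tgt}$ would give a sequence of forward moves from $(\mathbf m_{\rm src},\mathbf m_{\rm src})$ to $(\mathbf m_{\rm src},\mathbf m_{\rm tgt})$.

## 3. Witnesses of unreachability

**Definition 3.1.** An atom $\theta$ is a *barrier* for a transition $t$ if:

- **(B1)** $\theta(\mathbf m_{\rm src},\mathbf m_{\rm tgt})$ is false;
- **(B2)** $\theta$ is bi-invariant;
- **(B3)** $\theta(\mathbf m,\mathbf k)\lor\theta(\mathbf k,\mathbf m')$ holds for every step $\mathbf m\xrightarrow{t}\mathbf m'$ and every marking $\mathbf k$.

Condition (B3) is modelled on the cotransitivity of the real order: if $a<b$, then every $c$ satisfies $a<c$ or $c<b$. Each of the three kinds of witnesses in [BE24] yields a barrier.

**Lemma 3.2.** *The following atoms are barriers for $t$:*

1. *$\mathbf y\cdot\mathbf m<\mathbf y\cdot\mathbf m'$, if $\mathbf y\cdot\mathbf m_{\rm src}\ge\mathbf y\cdot\mathbf m_{\rm tgt}$, $\ \mathbf y\cdot\Delta_u\ge0$ for all $u\in T$, and $\mathbf y\cdot\Delta_t>0$;*
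2. *$\mathbf m(Q)>0$, if $\mathbf m_{\rm src}(Q)=0$, $Q$ is a siphon, and $t$ has an input in $Q$;*
3. *$\mathbf m'(R)>0$, if $\mathbf m_{\rm tgt}(R)=0$, $R$ is a trap, and $t$ has an output in $R$.*

*Proof.* In each item, the first hypothesis is (B1). The second gives (B2): in item 1 because no step decreases $\mathbf y\cdot\mathbf m$, and in items 2 and 3 by (2). By the third hypothesis, a step $\mathbf m\xrightarrow{t}\mathbf m'$ satisfies $\mathbf y\cdot\mathbf m<\mathbf y\cdot\mathbf m'$, $\mathbf m(Q)>0$ or $\mathbf m'(R)>0$, respectively. So (B3) holds by cotransitivity in item 1, through its first disjunct in item 2, and through its second disjunct in item 3. ∎

**Proposition 3.3.** *If $\mathbf m_{\rm src}\not\to^*\mathbf m_{\rm tgt}$, then some atom is either a bi-separator or a barrier for some transition. The atom, and the transition in the second case, can be found in polynomial time with one linear program.*

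*Proof.* **Step 1: the linear program.** Consider the following system in the unknown $\mathbf y\in\mathbb R^P$:

$$\mathbf y\cdot\Delta_t\ge0\ \ (t\in T),\qquad \mathbf y\cdot(\mathbf m_{\rm src}-\mathbf m_{\rm tgt})\ge0,\qquad \mathbf y\cdot\Big(\mathbf m_{\rm src}-\mathbf m_{\rm tgt}+\sum_{t\in T}\Delta_t\Big)=1. \tag{3}$$

Suppose it has a solution $\mathbf y$. The equation forces one of the inequalities to be strict. If $\mathbf y\cdot\Delta_t>0$ for some $t$, then Lemma 3.2 gives a barrier. Otherwise $\mathbf y\cdot\mathbf m_{\rm src}>\mathbf y\cdot\mathbf m_{\rm tgt}$. Since no step decreases $\mathbf y\cdot\mathbf m$, the atom $\mathbf y\cdot\mathbf m\le\mathbf y\cdot\mathbf m'$ is then a bi-separator.

Suppose from now on that (3) has no solution. Apply Lemma 2.1 to the vectors $\Delta_t$ and $\mathbf m_{\rm src}-\mathbf m_{\rm tgt}$, and scale so that the last vector has coefficient $1$. With $\mathbf a:=\mathbf m_{\rm src}$ and $\mathbf b:=\mathbf m_{\rm tgt}$, we obtain

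$$\mathbf m_{\rm src}\to^*\mathbf a,\qquad\mathbf b\to^*\mathbf m_{\rm tgt},\qquad\mathbf b-\mathbf a=\sum_{t\in T}x_t\Delta_t\quad\text{with all }x_t>0. \tag{4}$$

**Step 2: a siphon and a trap.** Let $Q$ and $R$ be the sets of places where $\mathbf a$ and $\mathbf b$ vanish, respectively. We shrink these sets while maintaining (4).

- If $Q$ is not a siphon, some $t$ has an output but no input in $Q$. Choose $0<\alpha<x_t$ with $\alpha\Delta_t^-(p)<\mathbf a(p)$ for all $p\notin Q$. Then $\mathbf a\xrightarrow{t}\mathbf a+\alpha\Delta_t$. Replace $\mathbf a$ by $\mathbf a+\alpha\Delta_t$, and $x_t$ by $x_t-\alpha$. The effect on $Q$ is exactly to remove the outputs of $t$.
- If $R$ is not a trap, some $t$ has an input but no output in $R$. Choose $0<\alpha<x_t$ with $\alpha\Delta_t^+(p)<\mathbf b(p)$ for all $p\notin R$. Then $\mathbf b-\alpha\Delta_t\xrightarrow{t}\mathbf b$. Replace $\mathbf b$ by $\mathbf b-\alpha\Delta_t$, and $x_t$ by $x_t-\alpha$. The effect on $R$ is exactly to remove the inputs of $t$.

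After at most $2|P|$ updates, $Q$ is a siphon and $R$ is a trap. As the sets have only shrunk, $\mathbf m_{\rm src}(Q)=\mathbf m_{\rm tgt}(R)=0$. If some transition has an input in $Q$ or an output in $R$, then Lemma 3.2 gives a barrier.

**Step 3: such a transition exists.** Suppose not. Then $\sum_t x_t\Delta_t^-$ vanishes wherever $\mathbf a$ does, and $\sum_t x_t\Delta_t^+$ vanishes wherever $\mathbf b$ does. Hence, for a large enough integer $n\ge1$,

$$\mathbf v^-:=\frac1n\sum_t x_t\Delta_t^-\le\mathbf a\qquad\text{and}\qquad\mathbf v^+:=\frac1n\sum_t x_t\Delta_t^+\le\mathbf b.$$

For every marking $\mathbf c$ we have $\mathbf c+\mathbf v^-\to^*\mathbf c+\mathbf v^+$: fire each $t$ once by the amount $x_t/n$, so that it consumes its own summand of $\mathbf v^-$.

Let $\mathbf c_i:=\mathbf a-\mathbf v^-+i(\mathbf v^+-\mathbf v^-)$ for $0\le i<n$. By (4), $n(\mathbf v^+-\mathbf v^-)=\mathbf b-\mathbf a$. So these points lie on the segment from $\mathbf c_0=\mathbf a-\mathbf v^-\ge\mathbf 0$ to $\mathbf c_{n-1}=\mathbf b-\mathbf v^+\ge\mathbf 0$, and are therefore markings. Thus

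$$\mathbf a=\mathbf c_0+\mathbf v^-\ \to^*\ \mathbf c_0+\mathbf v^+=\mathbf c_1+\mathbf v^-\ \to^*\ \cdots\ \to^*\ \mathbf c_{n-1}+\mathbf v^+=\mathbf b.$$

Together with (4), this gives $\mathbf m_{\rm src}\to^*\mathbf m_{\rm tgt}$, a contradiction.

**Running time.** The algorithm solves (3). If there is no solution, it computes $Q$ and $R$ by the removal rules of Step 2. These rules refer only to inputs and outputs, so the numbers in Steps 2 and 3 are never computed. ∎

## 4. Locally closed formulas as certificates

Local closedness strengthens bi-invariance so that it can be verified two atoms at a time. Let $\mu$ be a type of move. For atoms $\theta$ and $\theta'$, write $\theta\leadsto_\mu\theta'$ if every move of type $\mu$ that starts at a pair satisfying $\theta$ ends at a pair satisfying $\theta'$. For clauses $\gamma$ and $\gamma'$, write $\gamma\leadsto_\mu\gamma'$ if, for each atom $\theta'$ of $\gamma'$, some atom $\theta$ of $\gamma$ satisfies $\theta\leadsto_\mu\theta'$.

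**Definition 4.1** ([BE24]). A disjunction of clauses is *locally closed* if, for each of its clauses $\gamma$ and each type $\mu$, one of its clauses $\gamma'$ satisfies $\gamma\leadsto_\mu\gamma'$.

In [BE24], the backward half of this condition is expressed by swapping the arguments of the formula and reversing the arcs of the net. That operation turns backward moves into forward moves, so the two definitions agree.

A locally closed formula is bi-invariant, since a move of type $\mu$ from a pair satisfying $\gamma$ establishes every atom of $\gamma'$. Conversely, a bi-invariant atom is a locally closed formula with one clause.

## 5. Constructing a locally closed bi-separator

**Theorem 5.1.** *If $\mathbf m_{\rm src}\not\to^*\mathbf m_{\rm tgt}$, then there is a locally closed bi-separator with at most $|T|+1$ clauses, each with at most $|T|+1$ atoms. For rational markings, it can be computed in polynomial time with at most $|T|+1$ linear programs.*

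The statement in [BE24] concerns the subnet induced by a set $U\subseteq T$ of transitions. It follows by applying Theorem 5.1 to that subnet.

*Proof.* We argue by induction on $|T|$. Let $\theta$ be the atom given by Proposition 3.3. If $\theta$ is a bi-separator, as it must be when $T=\emptyset$, we are done.

Otherwise, $\theta$ is a barrier for some $t$. The target remains unreachable in $\mathcal N-t$. By induction, that net has a locally closed bi-separator $\psi=\bigvee_i\psi_i$ with at most $|T|$ clauses of at most $|T|$ atoms each. Define the atom $\theta^*(\mathbf m,\mathbf m'):=\neg\theta(\mathbf m',\mathbf m)$ and the formula

$$\varphi:=\theta\ \lor\ \bigvee_i\,(\theta^*\land\psi_i).$$

This formula meets the size bounds. At a pair $(\mathbf m,\mathbf m)$, the atom $\theta^*$ is the negation of $\theta$, so $\varphi$ holds there whenever $\psi$ does. In particular, $\varphi$ holds at $(\mathbf m_{\rm src},\mathbf m_{\rm src})$ and $(\mathbf m_{\rm tgt},\mathbf m_{\rm tgt})$. It fails at $(\mathbf m_{\rm src},\mathbf m_{\rm tgt})$, because both $\theta$ and $\psi$ do.

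Local closedness rests on two facts.

*(i) The atom $\theta^*$ is bi-invariant.* For any step from $\mathbf m$ to $\mathbf m'$ and any marking $\mathbf k$, condition (B2) states that

$$\theta(\mathbf m',\mathbf k)\Rightarrow\theta(\mathbf m,\mathbf k)\qquad\text{and}\qquad\theta(\mathbf k,\mathbf m)\Rightarrow\theta(\mathbf k,\mathbf m').$$

The contrapositives are $\theta^*(\mathbf k,\mathbf m)\Rightarrow\theta^*(\mathbf k,\mathbf m')$ and $\theta^*(\mathbf m',\mathbf k)\Rightarrow\theta^*(\mathbf m,\mathbf k)$, as required.

*(ii) We have $\theta^*\leadsto_\mu\theta$ for both types $\mu$ of $t$-moves.* Indeed, for a step $\mathbf m\xrightarrow{t}\mathbf m'$, the disjunction in (B3) is equivalent to each of

$$\theta^*(\mathbf k,\mathbf m)\Rightarrow\theta(\mathbf k,\mathbf m')\qquad\text{and}\qquad\theta^*(\mathbf m',\mathbf k)\Rightarrow\theta(\mathbf m,\mathbf k).$$

Now let $\mu$ be any type of move. The clause $\theta$ satisfies $\theta\leadsto_\mu\theta$ by (B2). If $\mu$ belongs to $t$, then $(\theta^*\land\psi_i)\leadsto_\mu\theta$ by (ii). Otherwise $\mu$ is a type of $\mathcal N-t$, so $\psi_i\leadsto_\mu\psi_j$ for some $j$, and $(\theta^*\land\psi_i)\leadsto_\mu(\theta^*\land\psi_j)$ by (i). Hence $\varphi$ is locally closed.

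The construction invokes Proposition 3.3 at most $|T|+1$ times, always on a subnet of $\mathcal N$ with the original two markings. It therefore runs in polynomial time. ∎

If we unfold the induction, we obtain barriers $\theta_1,\dots,\theta_\ell$ and a final atom $\eta$. The certificate is the disjunctive normal form of

$$\theta_1\lor\Big(\theta_1^*\land\big(\theta_2\lor(\theta_2^*\land\cdots(\theta_\ell\lor(\theta_\ell^*\land\eta))\cdots)\big)\Big).$$

**Example 5.2.** The running example of [BE24] has the transitions

$$t_1\colon p_1\to p_2,\qquad t_2\colon 2p_1+p_4\to p_3+p_4,\qquad t_3\colon 2p_1+p_2\to p_1+p_3,\qquad t_4\colon p_3\to p_4,$$

and the markings $\mathbf m_{\rm src}=(2,0,0,0)$ and $\mathbf m_{\rm tgt}=(0,0,1,0)$. One execution of the construction goes as follows.

| Transitions left | Witness | Atom | Deleted |
|---|---|---|---|
| $t_1,t_2,t_3,t_4$ | $\mathbf y=(0,0,0,1)$ | $\theta_1:\ \mathbf m(p_4)<\mathbf m'(p_4)$ | $t_4$ |
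| $t_1,t_2,t_3$ | siphon $Q=\{p_4\}$ | $\theta_2:\ \mathbf m(Q)>0$ | $t_2$ |
| $t_1,t_3$ | trap $R=\{p_1,p_2,p_4\}$ | $\theta_3:\ \mathbf m'(R)>0$ | $t_3$ |
| $t_1$ | $\mathbf y=(0,0,-1,0)$ | $\eta:\ \mathbf m'(p_3)\le\mathbf m(p_3)$ | none |

The atoms $\theta_1^*$, $\theta_2^*$ and $\theta_3^*$ are $\mathbf m(p_4)\le\mathbf m'(p_4)$, $\ \mathbf m'(Q)\le0$ and $\mathbf m(R)\le0$, respectively.

## 6. Checking a locally closed bi-separator in NC

This section applies to arbitrary formulas, not only to those built above. We use the standard fact that arithmetic operations, comparisons and iterated sums of rationals are in NC, with fractions left unreduced.

**Proposition 6.1.** *Given a net, a type of move $\mu$, and atoms $\theta,\theta'$ with rational coefficients, one can decide in NC whether $\theta\leadsto_\mu\theta'$.*

*Proof.* View pairs of markings as vectors of $\mathbb R_+^{2|P|}$. By (1), the moves of type $\mu$ are exactly those from $\mathbf z+\alpha\mathbf r$ to $\mathbf z+\alpha\mathbf s$ with $\mathbf z\ge\mathbf 0$ and $\alpha>0$, where

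- $\mathbf r=(\mathbf 0,\Delta_t^-)$ and $\mathbf s=(\mathbf 0,\Delta_t^+)$ for forward $t$-moves;
- $\mathbf r=(\Delta_t^+,\mathbf 0)$ and $\mathbf s=(\Delta_t^-,\mathbf 0)$ for backward $t$-moves.

Write $\theta$ as $f\sim0$ and $\neg\theta'$ as $g\sim'0$, with ${\sim},{\sim'}\in\{\le,<\}$. Then $\theta\leadsto_\mu\theta'$ fails if and only if the following system has a solution:

$$\mathbf z\ge\mathbf 0,\qquad\alpha>0,\qquad f(\mathbf z)+\alpha f(\mathbf r)\sim0,\qquad g(\mathbf z)+\alpha g(\mathbf s)\sim'0. \tag{5}$$

The last two constraints depend on $\mathbf z$ only through the point

$$\big(f(\mathbf z),g(\mathbf z)\big)=\sum_i z_i\,(f_i,g_i)\in\mathbb R^2,$$

where $f_i$ and $g_i$ are the coefficients of $f$ and $g$. By Carathéodory's theorem, the same point arises from some $\mathbf z\ge\mathbf 0$ with at most two nonzero entries.

It thus suffices to try, in parallel, all $O(|P|^2)$ choices of at most two coordinates, setting the other coordinates to zero. Each choice turns (5) into at most five inequalities in at most three unknowns, whose coefficients are computable in NC. Fourier–Motzkin elimination decides each of these systems with a constant number of operations. ∎

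**Theorem 6.2.** *Given a net, rational markings $\mathbf m_{\rm src}$ and $\mathbf m_{\rm tgt}$, and a formula $\varphi$ with rational coefficients, one can decide in NC whether $\varphi$ is a locally closed bi-separator.*

*Proof.* Check that $\varphi$ is syntactically a disjunction of clauses, and evaluate it at the three pairs of Definition 2.2. Both tasks are in NC. What is left is local closedness, which also implies bi-invariance. With $\gamma$ and $\gamma'$ ranging over the clauses of $\varphi$, it reads

$$\bigwedge_{\mu,\,\gamma}\ \bigvee_{\gamma'}\ \bigwedge_{\theta'\in\gamma'}\ \bigvee_{\theta\in\gamma}\ \theta\leadsto_\mu\theta'.$$

This Boolean expression has polynomial size and depth four. Proposition 6.1 evaluates all of its leaves in parallel. ∎

**Remark 6.3.** Proposition 6.1 spends $O(|P|^2)$ arithmetic operations per pair of atoms, while the test of [BE24] spends $O(|P|)$. The linear count is easy to recover. Among the nonzero vectors $(f_i,g_i)$ in a closed quadrant, two with extreme directions generate all the others. So one instance of (5), restricted to at most eight coordinates, is enough.

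## 7. Conclusion

We have reproved the theorem of Blondin and Esparza from textbook facts on linear inequalities and parallel arithmetic, with $|T|+1$ in place of $2|T|+1$. Their certificates for unreachability between convex polytopes come from a separate reduction to a pair of markings in a modified net. We have not revisited that reduction; Theorems 5.1 and 6.2 apply unchanged to the net it produces.

The inductive step of Theorem 5.1 uses only (B1)–(B3) and the closure of atoms under negation and swapping. It would be interesting to know which other models admit an analogue of Proposition 3.3. Continuous nets with ordered data [BFLP26] are a natural candidate.
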